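# How Many Buses Keep Talking? Binding Voltage Limits on Radial Feeders with Random Loads

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In event triggered voltage control with linearized power flow, buses whose voltage limits are slack at the optimum eventually stop transmitting. We ask how many buses remain. Without randomness, the limits can bind at all $I$ inverter buses. We consider random reactive loads with a smooth density and fluctuations proportional to the inverter rating, keeping the voltage margin, the spread of the costs and the fleet's total effect on the voltage under control as $I$ grows. On every radial feeder with $\ell$ leaves, only
$$\mathcal O\big(\min\{I^{1/3},(I\ell^2)^{1/5}\}\big)$$
limits then bind, in expectation and with an exponential tail. The bound allows saturated inverters and arbitrary $r/x$ ratios. It also holds under the full AC power flow, simultaneously at all moderately loaded KKT points whose binding voltage gradients are independent. For the linearized model we prove a matching worst-case lower bound.

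## 1 INTRODUCTION

Local voltage controllers can fail to reach a feasible operating point, so inverters generally have to communicate [2]. Magnússon, Fischione and Li [1] proposed a dual gradient method in which a bus broadcasts its Lagrange multiplier only when an event occurs. Their Theorem 2 bounds the number of buses that transmit in the long run by the number of voltage limits that bind at the optimum. That number is not estimated in [1], although it determines what the theorem saves on a large feeder.

Binding constraints have been studied in the optimal power flow literature. They are generically independent [3], and in DC problems with linear costs their generic number is one less than the number of generators [4]. The work in [5] selects a few meters to certify voltage safety. We know of no earlier sublinear bound on the number of binding voltage limits.

The closest results come from statistics. With linear flows, equal costs and no reactive limits, the dual problem is a form of graph trend filtering [6], whose knots correspond to binding limits. Under Gaussian noise, Stein's formula expresses the expected number of knots as a covariance [7]. The exponents $1/5$ and $1/3$ are known from the estimation error of adaptive splines on a line [8] and of total variation denoising on graphs [9]. These analyses concern convex least squares problems. They do not cover inverter saturation or the nonconvex AC problem.

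This paper determines the worst-case order of the number of binding limits under random loads in the linearized model, including its dependence on the number of leaves and without logarithmic factors. The upper bound extends to non-Gaussian loads and to the AC model under moderate loading. The main step is an inequality that bounds an exponential moment of the number of active constraints of a nonconvex program by the Wills functional of its price vectors.

Several ingredients are borrowed. The counting argument is a relative of Steiner's formula, and Jiang [10] recently used the area formula in a similar spirit to count the atoms of a mixture estimator. We also use Mourtada's comparison theorem [11], the depth-first ordering of [9], piecewise polynomial approximation in the style of [12], and the fixed-point form of the power flow [13]. The load model follows smoothed analysis [14].

### 1.1 Notation

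We write $\mathbf i=\sqrt{-1}$, $z^*$ for the complex conjugate, and $\|\cdot\|$ for the Euclidean norm. Products and quotients of vectors are taken entrywise. The projection onto $[a,b]$ is $[\cdot]_a^b$. The letter $c$ denotes positive absolute constants that may change from line to line.

## 2 SYSTEM MODEL AND PROBLEM FORMULATION

### 2.1 System Model

The network is a tree on the buses $0,\dots,N$, rooted at the feeder bus $0$, with $\ell$ leaves. Line $e$ has impedance $z_e=r_e+\mathbf ix_e$, where $r_e\ge0$ and $x_e>0$. Let $\mathcal P_j$ be the set of lines from bus $0$ to bus $j$, and $\mathcal D_e$ the set of buses downstream of $e$.

A set $\mathcal I$ of $I$ non-root buses has inverters. Their net reactive injection is $u=q+\xi\in\mathbb R^I$, where $q$ is controlled and $\xi$ is the uncontrolled part. All other injections are fixed. The squared voltage magnitudes on $\mathcal I$ are $v(u)$, defined on an open convex set $\Omega$. We consider two models.

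**Linear model.** Here $\Omega=\mathbb R^I$ and
$$v(u)=Xu+d,\qquad X_{ij}=2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e .$$
The matrix $X$ is positive definite and $d$ is arbitrary. We fix $H\ge\max_j2\sum_{e\in\mathcal P_j}x_e$.

**AC model.** Here we fix $H\ge\max_j2\sum_{e\in\mathcal P_j}|z_e|$. Let $s=s(u)\in\mathbb C^N$ be the vector of all complex injections, and let $Z_{ij}=\sum_{e\in\mathcal P_i\cap\mathcal P_j}z_e$. With $V_0=1$, the power flow equations are
$$V=\mathbf 1+Z(s/V)^*. \tag{1}$$
The *moderately loaded* region is
$$\Omega=\{u:\|s\|_\flat<2/9,\ H\|s\|_1<1\},\qquad \|s\|_\flat^2=2H\sum_e|z_e|\Big|\sum_{j\in\mathcal D_e}s_j\Big|^2 .$$
Since $\|s\|_\flat\le H\|s\|_1$, it contains every $u$ with $H\|s\|_1<2/9$, whatever the size of the network. Appendix A shows that on $\Omega$, Eq. (1) has a unique solution near $\mathbf 1$, and that it is smooth in $u$. We set $v_i(u)=|V_i|^2$.

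**ASSUMPTION 1.** *The vector $\xi$ is drawn once from a positive density $f$ such that $\nabla\log f$ is $\sigma^{-2}$-Lipschitz.*

This holds for Gaussian loads with any mean and any covariance $\succeq\sigma^2\mathrm{Id}$. It also holds for independent logistic or Student loads of suitable scale.

### 2.2 Optimal Voltage Control

As in [1], the problem is
$$\min_q\ \sum_{i\in\mathcal I}\Big(\frac{a_i}2q_i^2+b_iq_i\Big)\quad\text{subject to}\quad \underline v\le v(q+\xi)\le\bar v,\quad \underline q\le q\le\bar q, \tag{2}$$
where $\underline v_i<\bar v_i$ and $a:=\min_ia_i>0$. The response of the inverters to a price vector $y$ is the $(1/a)$-Lipschitz map
$$\varphi_i(y)=\big[(y_i-b_i)/a_i\big]_{\underline q_i}^{\bar q_i}.$$
A *KKT point* is a pair $(u,\lambda)\in\Omega\times\mathbb R^I$ with
$$\underline v\le v(u)\le\bar v,\qquad \lambda_i>0\Rightarrow v_i(u)=\underline v_i,\qquad \lambda_i<0\Rightarrow v_i(u)=\bar v_i, \tag{3}$$
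$$u-\xi=\varphi(y),\qquad y:=\sum_i\lambda_i\nabla v_i(u). \tag{4}$$
Its binding set is $\mathcal A(u)=\{i:v_i(u)\in\{\underline v_i,\bar v_i\}\}$.

Fix $\Lambda>0$. A pair $(u,\lambda)$ is *admissible* if $\|\lambda\|_1\le\Lambda$ and the gradients $\nabla v_i(u)$, $i\in\mathcal A(u)$, are linearly independent. Independence is automatic in the linear model. We study
$$S=\max\{|\mathcal A(u)|:(u,\lambda)\text{ is an admissible KKT point}\},$$
with $S=0$ if there is no such point. Corollary 1 derives $\Lambda$ from a voltage margin.

### 2.3 Event-Triggered Algorithms

In the linear model, the binding set describes who has to communicate. Consider the DIST-ETVC algorithm of [1] with zero threshold and the step size prescribed there. By [1, Theorem 2], every bus outside $\mathcal A$ transmits only finitely often.

Conversely, take any deterministic protocol that converges to the solution of Problem (2). Suppose that the voltage limits of a bus influence the injections and the other buses only through that bus's messages. Fix all data except one limit of bus $i$. Then there is at most one value of this limit at which it binds and bus $i$ never transmits. Indeed, two such values would produce the same injections and hence the same limiting voltage at bus $i$, which would equal both values.

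## 3 MAIN RESULTS

### 3.1 Upper Bound

Define
$$M=I\Big(\frac{H\Lambda}{a\sigma}\Big)^2,\qquad \Phi=\Phi(M,\ell)=\min\{M^{1/3},(M\ell^2)^{1/5}\},\qquad \rho=\frac{IH^2\Lambda}{a}.$$

**THEOREM 1 (BINDING LIMITS).** *Suppose that Assumption 1 holds.*

*a) In the linear model, $\mathbb E\,2^S\le\exp\big(c(1+\Phi)\big)$.*

*b) In the AC model, $\mathbb E\,2^S\le\exp\big(c(1+\Phi+\rho)\big)$.*

PROOF. See Section 4.3. □

By Jensen's and Markov's inequalities,
$$\mathbb ES\le c(1+\Phi+\rho),\qquad \mathbb P\big(S\ge c(1+\Phi+\rho)+t\big)\le2^{-t},$$
with $\rho$ omitted in the linear model. Part b) needs neither convexity nor uniqueness of the KKT point.

To express the bound in physical terms, say that a KKT point with control $q=u-\xi$ has *margin* $\delta>0$ if some $\hat q\in[\underline q,\bar q]$ satisfies
$$\underline v_i+\delta\le v_i(u)+\langle\nabla v_i(u),\hat q-q\rangle\le\bar v_i-\delta\qquad\text{for all }i\in\mathcal I .$$
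In the linear model this is Slater's condition with slack $\delta$.

**COROLLARY 1 (CUBE-ROOT LAW).** *Suppose that Assumption 1 holds, $b=0$, $a_i\le a_{\max}$, and the reactive limits lie in $[-q_{\max},q_{\max}]$. Consider networks for which*
$$a_{\max}/a,\qquad IHq_{\max},\qquad q_{\max}/\sigma,\qquad 1/\delta$$
*are bounded. In either model, the largest number of binding limits at a KKT point with margin $\delta$ and independent binding gradients has expectation*
$$\mathcal O\big(\min\{I^{1/3},(I\ell^2)^{1/5}\}\big),$$
*and exceeds a bound of this order by $t$ with probability at most $2^{-t}$.*

PROOF. By Eq. (3), and since $q$ minimizes the cost minus $\langle y,\cdot\rangle$ over $[\underline q,\bar q]$,
$$\delta\|\lambda\|_1\le\langle y,\hat q-q\rangle\le\sum_ia_iq_i(\hat q_i-q_i)\le\frac14\sum_ia_i\hat q_i^2 . \tag{5}$$
Apply Theorem 1 with $\Lambda=Ia_{\max}q_{\max}^2/(4\delta)$. Then $M=\mathcal O(I)$ and $\rho=\mathcal O(1)$. □

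The corollary describes a fixed total inverter capacity shared among more and more buses, on a feeder of bounded electrical depth. In the linear model, on the event that Slater's condition holds with slack $\delta$, only $\mathcal O(I^{1/3})$ buses keep transmitting in DIST-ETVC. With a bounded number of laterals, only $\mathcal O(I^{1/5})$ do.

### 3.2 Lower Bound

**THEOREM 2 (SHARPNESS).** *There is an absolute constant $c_0>0$ with the following property. Let $I,\ell\ge1$ be integers and let $M$ satisfy $1/c_0\le\Phi(M,\ell)\le I$. Then there is a linear instance with $I$ inverters, at most $\ell$ leaves, $\xi\sim\mathcal N(0,\sigma^2\mathrm{Id})$ and parameter $M$, such that:*

*a) $S\ge c_0\Phi$ with probability at least $1-e^{-\Phi}-2e^{-M/2048}$;*

*b) $S=I$ for every $\xi$ in a neighborhood of $0$.*

PROOF. See Section 4.4. □

Part a) shows that Theorem 1 a) has the right order jointly in $M$ and $\ell$. For $M=I$, the instances satisfy the hypotheses of Corollary 1 after the voltage unit is rescaled by $1/I$, so the corollary is sharp too. Part b) shows that genericity alone gives no saving: the size of the fluctuations matters.

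## 4 ANALYSIS

Section 4.1 bounds the size of the set of prices on a tree. Section 4.2 converts such a bound into a count of binding constraints. Sections 4.3 and 4.4 prove the theorems.

### 4.1 Prices on a Tree

For a nonempty bounded set $\mathcal K\subset\mathbb R^n$ and a standard Gaussian vector $g$, the Wills functional is (see [11, 15])
$$W(\mathcal K)=(2\pi)^{-n/2}\int e^{-\operatorname{dist}(w,\mathcal K)^2/2}\,dw=\mathbb E\exp\sup_{z\in\mathcal K}\Big(\langle g,z\rangle-\frac{\|z\|^2}2\Big). \tag{6}$$
These formulas show that $W\ge1$ is monotone, translation invariant, independent of the ambient space, and multiplicative on orthogonal products. We need two more properties.

* **(W1)** If $\mathcal K$ lies in an $n$-dimensional subspace and $t\ge1$, then $W(t\mathcal K)\le t^nW(\mathcal K)$. This follows by rescaling the integral.
* **(W2)** If $\psi$ is 1-Lipschitz on $\mathcal K$, then $W(\psi(\mathcal K))\le W(\mathcal K)$ [11, Theorem 4.1].

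**LEMMA 1.** *Let $\alpha\in\{1/2,3/2\}$. Suppose that $\mathcal K$ lies in an orthogonal product of $\ell_1$-balls, the $k$-th of which ($k\ge0$) has dimension at most $n2^k$ and radius at most $b2^{-\alpha k}$. Then $\log W(\mathcal K)\le c\,n\,(b/n)^{1/(1+\alpha)}$.*

PROOF. First take one ball, of dimension $n$ and radius $b$. For $z$ in this ball and $\tau>0$,
$$\langle g,z\rangle-\|z\|^2/2\le\tau b+\tfrac12\sum_i(|g_i|-\tau)_+^2 .$$
Direct integration gives $\mathbb Ee^{(|g_1|-\tau)_+^2/2}\le1+e^{-\tau^2/2}/\tau$. The logarithm of the right side is at most $\min\{3\tau^{-1/3},\tau^{-3}\}$. Choosing $\tau=(n/b)^{3/4}$ or $\tau=(n/b)^{1/4}$ yields
$$\log W\le4\min\{n^{3/4}b^{1/4},\,n^{1/4}b^{3/4}\}.$$
For the product, define $k_0\in\mathbb R$ by $2^{(1+\alpha)k_0}=b/n$. The $k$-th ball contributes at most
$$4n2^{k_0}\min\{2^{(3-\alpha)(k-k_0)/4},\,2^{(1-3\alpha)(k-k_0)/4}\}.$$
These terms decay geometrically on both sides of $k_0$. □

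Give the lines nonnegative weights, and let $h_j\le H$ be the total weight of $\mathcal P_j$. Write $i\wedge j$ for the last common ancestor of $i$ and $j$. For every non-root bus $i$, let $\chi_i=(h_{i\wedge j})_{j\in\mathcal I}$, and put
$$\mathcal K_\beta=\Big\{\sum_i\nu_i\chi_i:\|\nu\|_1\le\beta\Big\}.$$
With weights $2x_e$, the columns of $X$ are among the $\chi_i$.

**LEMMA 2.** $\log W(\mathcal K_\beta)\le c\,\Phi(m,\ell)$, *where $m=IH^2\beta^2$.*

PROOF. Number the buses in depth-first preorder.

*Step 1: the bound $cm^{1/3}$.* Each $\mathcal D_e$ is an interval in this order. Hence $\chi_i$ is a nonnegative combination of indicators of intervals, with total weight at most $H$.

Pad $\mathbb R^I$ with zeros to a dimension that is a power of two below $2I$. Use the Haar basis, placing the constant vector in level $0$. An interval has at most two nonzero coefficients at level $k$, each of size at most $\sqrt{2I}\,2^{-k/2}$. Lemma 1 with $n=2$, $b=3\sqrt m$ and $\alpha=1/2$ gives $\log W(\mathcal K_\beta)\le cm^{1/3}$.

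This settles the case $\ell^3\ge m$. From now on let $t:=(m/\ell^3)^{1/2}\ge1$, so that $\Phi(m,\ell)=\ell t^{2/5}$.

*Step 2: nested spaces.* Partition the non-root buses into *segments* by joining each bus that has exactly one child to that child. There are at most $2\ell$ segments, and each is an interval in the order. On a segment that does not contain $i$, the function $j\mapsto h_{i\wedge j}$ is either constant or equal to $h_j$. On the segment containing $i$, it is $\min\{h_i,h_j\}$.

Let $\iota(j)$ be the number of inverter buses numbered at most $j$. Two buses are in the same *level-$k$ cell* if they have the same segment, the same $\lfloor2^kh_j/H\rfloor$, and the same $\lfloor2^k\ell\,\iota(j)/I\rfloor$. There are at most $2\ell(2^k+1)+\ell2^k\le5\ell2^k$ cells, and each splits into at most four cells at the next level. A cell with at least two inverters has at most $2I/(\ell2^k)$ of them.

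Let $\mathcal V_k\subset\mathbb R^I$ consist of the vectors that are affine in $h_j$ on each level-$k$ cell. These spaces increase to $\mathbb R^I$, and $\dim\mathcal V_k\le10\ell2^k$.

*Step 3: the fine components.* Choose an orthonormal basis of $\mathcal V_{k+1}\ominus\mathcal V_k$ cell by cell, with at most eight vectors per level-$k$ cell. The vector $\chi_i$ is affine on every cell except possibly the one containing $i$, where it varies by at most $H2^{-k}$. Its coefficients in this basis therefore have $\ell_1$-norm at most
$$\sqrt8\;H2^{-k}\sqrt{2I/(\ell2^k)}=4H\sqrt{I/\ell}\;2^{-3k/2}.$$
They vanish if that cell has at most one inverter. Apply Lemma 1 with $n=20\ell$, $b=4\sqrt{m/\ell}$ and $\alpha=3/2$. The projection of $\mathcal K_\beta$ onto $\mathcal V_0^\perp$ then has $\log W\le c\ell t^{2/5}$.

*Step 4: the coarse component.* Let $P$ be the orthogonal projection onto $\mathcal V_0$. By (W1), (W2) and Step 1,
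$$\log W(P\mathcal K_\beta)\le10\ell\log t+\log W(\mathcal K_{\beta/t})\le10\ell\log t+c\ell\le c\ell t^{2/5}.$$
The set $\mathcal K_\beta$ lies in the product of its two projections, which proves the lemma. □

### 4.2 Counting Binding Constraints

Let
$$\mathcal Y=\Big\{\sum_i\lambda_i\nabla v_i(u):u\in\Omega,\ \|\lambda\|_1\le\Lambda\Big\}$$
be the set of all possible prices. The next lemma holds for any smooth $v$ on an open convex set.

**LEMMA 3.** *Suppose that a matrix $\Gamma\succeq0$ satisfies*
$$-\Gamma\preceq\sum_i\lambda_i\nabla^2v_i(u)\preceq\Gamma\qquad\text{for all }u\in\Omega,\ \|\lambda\|_1\le\Lambda. \tag{7}$$
*Then there is a $(3/a)$-Lipschitz image $\mathcal Z$ of $\mathcal Y$ such that*
$$\mathbb E\sum_{(u,\lambda)}2^{|\mathcal A(u)|}\le e^{3\operatorname{tr}\Gamma/a}\int\sup_{z\in\mathcal Z}f(w-z)\,dw,$$
*where the sum runs over the admissible KKT points.*

PROOF. Let $\mathcal M$ be the set of admissible pairs that satisfy Eq. (3). It does not depend on $\xi$. Split it into finitely many pieces according to the binding set $\mathcal A$ and the side on which each limit binds. Let $J(u)$ be the matrix with rows $\nabla v_i(u)^T$, $i\in\mathcal A$. Each piece is a Borel subset of the $I$-dimensional manifold
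$$\{u\in\Omega: v_{\mathcal A}(u)\text{ equals the chosen limits},\ \operatorname{rank}J(u)=|\mathcal A|\}\times\mathbb R^{\mathcal A}.$$
With $y$ as in Eq. (4), define
$$F(u,\lambda)=u-\varphi(y),\qquad G(u,\lambda)=u+\tfrac2a(\Gamma u-y).$$
The admissible KKT points for the load $\xi$ are the points of $\mathcal M$ at which $F=\xi$. We compare $F$ with $G$.

*Step 1: $G$ is injective on $\mathcal M$.* Take $(u,\lambda),(u',\lambda')\in\mathcal M$ and put $\Delta=u'-u$. By Eq. (3), Taylor's theorem and Eq. (7),
$$0\le\langle\lambda,v(u')-v(u)\rangle\le\langle y,\Delta\rangle+\tfrac12\Delta^T\Gamma\Delta .$$
Adding the same inequality with the two points exchanged gives $\langle y'-y,\Delta\rangle\le\Delta^T\Gamma\Delta$. Hence
$$\langle G(u',\lambda')-G(u,\lambda),\Delta\rangle\ge\|\Delta\|^2 .$$
Equal images thus force $u=u'$, and then $y=y'$. Independence of the binding gradients gives $\lambda=\lambda'$.

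*Step 2: the Jacobians.* Fix a point of a piece at which $F$ is differentiable along the manifold. Almost every point is such a point, because $F$ is locally Lipschitz. Put $B=\sum_i\lambda_i\nabla^2v_i(u)$, and let $\Pi$ be the orthogonal projection onto $\ker J$. Identify the tangent space $\ker J\times\mathbb R^{\mathcal A}$ with $\mathbb R^I$ through $w=du+J^Td\lambda/a$. Then
$$du=\Pi w,\qquad dy=B\Pi w+a\Pi^\perp w,\qquad dG=\big(\mathrm{Id}+\tfrac2a(\Gamma-B)\big)\Pi-2\Pi^\perp .$$
The last matrix is block triangular and $\Gamma-B\succeq0$. Therefore $|\det dG|\ge2^{|\mathcal A|}$.

For $F$, the derivative of $\varphi(y)$ in any direction has norm at most $\|dy\|/a$. So a unit vector $w$ satisfies $\|dF\,w\|\le1$ if $w\perp\ker J$, and $\|dF\,w\|\le1+\|Bw\|/a$ if $w\in\ker J$.

As an orthonormal basis of $\ker J$, choose right singular vectors $w_k$ of the restriction of $B$. Then $\sum_k\|Bw_k\|$ is at most the nuclear norm of $B$. Evaluating Eq. (7) on the eigenvectors of $B$ shows that this norm is at most $\operatorname{tr}\Gamma$. Hadamard's inequality now gives $|\det dF|\le e^{\operatorname{tr}\Gamma/a}$.

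Passing to surface measure multiplies both determinants by the same factor. Hence
$$2^{|\mathcal A|}\operatorname{Jac}F\le e^{\operatorname{tr}\Gamma/a}\operatorname{Jac}G\qquad\text{almost everywhere on }\mathcal M. \tag{8}$$

*Step 3: integration.* Put
$$L=\mathrm{Id}+\tfrac2a\Gamma,\qquad z(y)=\varphi(y)-\tfrac2aL^{-1}y,\qquad \mathcal Z=z(\mathcal Y).$$
The map $z$ is $(3/a)$-Lipschitz, and $F=L^{-1}G-z(y)$. Thus $f(F)\le\bar f(L^{-1}G)$, where $\bar f(w)=\sup_{z\in\mathcal Z}f(w-z)$. By the area formula, Eq. (8) and Step 1,
$$\mathbb E\sum2^{|\mathcal A|}=\int_{\mathcal M}2^{|\mathcal A|}f(F)\operatorname{Jac}F\le e^{\operatorname{tr}\Gamma/a}\int_{\mathcal M}\bar f(L^{-1}G)\operatorname{Jac}G\le e^{\operatorname{tr}\Gamma/a}\det L\int\bar f .$$
Finally, $\det L\le e^{2\operatorname{tr}\Gamma/a}$. □

For Gaussian loads with covariance $\sigma^2\mathrm{Id}$, the last integral equals $W(\mathcal Z/\sigma)$. The next lemma treats the other densities.

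**LEMMA 4.** *Under Assumption 1, every nonempty bounded $\mathcal Z$ satisfies*
$$\log\int\sup_{z\in\mathcal Z}f(w-z)\,dw\le c\big(1+\log W(\mathcal Z/\sigma)\big).$$

PROOF. Rescale so that $\sigma=1$, and let $\zeta=-\nabla\log f(\xi)$. Then
$$|\log f(\xi-z)-\log f(\xi)-\langle\zeta,z\rangle|\le\|z\|^2/2. \tag{9}$$
Since $\mathbb E[f(\xi-z)/f(\xi)]=1$, it follows that $\mathbb Ee^{\langle\zeta,z\rangle}\le e^{\|z\|^2/2}$ for all $z$. For such a vector, Talagrand's comparison inequality [16, Theorems 8.5.5 and 8.6.1] states that
$$\mathbb P\Big(\sup_{z\in\mathcal T}\langle\zeta,z\rangle>c\big(\mathbb E\sup_{z\in\mathcal T}\langle g,z\rangle+rt\big)\Big)\le2e^{-t^2} \tag{10}$$
whenever $t\ge0$ and $0\in\mathcal T\subset\{\|z\|\le r\}$.

Write $W=W(\mathcal Z)$ and $r^2=8\log(6W)$. Suppose that $\mathcal Z$ contained $n=\lfloor2W\rfloor+1\le3W$ points at mutual distances above $r$. A standard Gaussian centered at one of them would give its Voronoi cell mass at least $1-ne^{-r^2/8}\ge1/2$. Eq. (6) would then give $W\ge n/2>W$. Therefore at most $2W$ balls of radius $r$, centered in $\mathcal Z$, cover $\mathcal Z$.

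For a ball with center $z_0$, let $\mathcal T=(\mathcal Z-z_0)\cap\{\|z\|\le r\}$. Jensen's inequality in Eq. (6) gives $\mathbb E\sup_{\mathcal T}\langle g,z\rangle\le\log W+r^2/2$. By Eqs. (9) and (10), this ball contributes at most
$$e^{r^2/2}\,\mathbb E\exp\sup_{z\in\mathcal T}\langle\zeta,z\rangle\le\exp\big(c(1+\log W+r^2)\big)$$
to the integral. Summing over the balls proves the lemma. □

The AC model enters only through the following lemma, proved in Appendix A.

**LEMMA 5.** *In the AC model, Eq. (7) holds with $\operatorname{tr}\Gamma\le162\,IH^2\Lambda$. Moreover, $\mathcal Y$ is a $c$-Lipschitz image of a subset of a product of eight sets $\mathcal K_{15\Lambda}$, each formed with the weights $2r_e$ or $2x_e$.*

### 4.3 Proof of Theorem 1

We have $2^S\le1+\sum2^{|\mathcal A(u)|}$. Lemmas 3 and 4, together with (W2), give
$$\log\mathbb E\,2^S\le\frac{3\operatorname{tr}\Gamma}a+c+c\log W\Big(\frac{3}{a\sigma}\mathcal Y\Big).$$

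**Case a):** Take $\Gamma=0$. Since $\mathcal Y\subset\mathcal K_\Lambda$, Lemma 2 bounds the last logarithm by $c\,\Phi(9M,\ell)\le c\,\Phi(M,\ell)$.

**Case b):** By Lemma 5, $\operatorname{tr}\Gamma/a\le162\rho$. By Lemma 5, (W2), multiplicativity and Lemma 2, the last logarithm is at most $8c\,\Phi(cM,\ell)\le c\,\Phi(M,\ell)$. □

### 4.4 Proof of Theorem 2

**The instance.** Let $\theta\le1/6$ be a small absolute constant, fixed below, and take $c_0=\theta/4$. Put $k=\lfloor\theta\Phi\rfloor\ge\theta\Phi/2$ and $\ell'=\min\{\ell,k\}$.

A line with $2x_e=1/2$ joins the root to a hub without an inverter. From the hub, $\ell'$ paths carry the $I$ inverter buses, divided as evenly as possible. Their lines have $2x_e=\eta:=\ell'/(4I)$. All entries of $X$ lie in $[1/2,1]$, and we take $H=1$.

Set $a_i=1$, $b_i=0$, $[\underline q_i,\bar q_i]=[-4,4]$, $\Lambda=4$ and $\sigma^2=16I/M$. Finally, let
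$$\lambda^\circ=\mathbf 1/I,\qquad q^\circ=X\lambda^\circ,\qquad d=\underline v-Xq^\circ,\qquad \bar v=\underline v+2I\,\mathbf 1 .$$

**Part b):** For small $\xi$, the control $q=q^\circ-\xi$ and the multiplier $\lambda=\lambda^\circ-X^{-1}\xi>0$ give an admissible KKT point with $v=\underline v$.

**Part a):** Each $(X\xi)_i$ is a combination of sums of $\xi$ over depth-first intervals, with total weight at most $1$. The Gaussian maximal inequality for partial sums therefore gives
$$\mathbb P(\|X\xi\|_\infty>I/4)\le2e^{-I/(128\sigma^2)}=2e^{-M/2048}.$$
Outside this event, $\hat q=q^\circ+\mathbf 1$ is feasible with slack $I/4$. A KKT point then exists, and $\|\lambda\|_1\le4$ by Eq. (5). In particular $\|X\lambda\|_\infty\le4$, so $q=X\lambda$.

Let $\Delta=q-q^\circ\in\mathcal K_5$. Eq. (3) gives $\langle\lambda-\lambda^\circ,X(\Delta+\xi)\rangle\le0$, that is, $\|\Delta\|^2\le-\langle\xi,\Delta\rangle$. Hence
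$$\frac{\|\Delta\|^2}{2\sigma^2}\le\sup_{z\in\mathcal K_{5/\sigma}}\Big(\langle-\xi/\sigma,z\rangle-\frac{\|z\|^2}2\Big).$$
By Eq. (6), Lemma 2 and Markov's inequality, outside a further event of probability at most $e^{-\Phi}$,
$$\|\Delta\|^2\le c\,\sigma^2\Phi. \tag{11}$$

We show that Eq. (11) requires many nonzero multipliers. Let $n=\lfloor I/(6k)\rfloor\ge I/(12k)$. The paths contain at least $I/(3n)-\ell'\ge k$ disjoint blocks of $3n$ consecutive buses. On one block, let $\psi$ equal $1,-2,1$ on the three thirds, and let it vanish elsewhere. Then $\|\psi\|^2=6n$.

The generating polynomial of $\psi$ is $(1-x)^2(1+x+\dots+x^{n-1})^3$. So $\psi$ is a sum of $n^3$ translates of the three-point pattern $(1,-2,1)$, all inside the block. The matrix $X$ maps each translate to $-\eta$ times the unit vector at its middle bus. Thus $X\psi$ is supported in the block, and its entries sum to $-\eta n^3$.

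If $\lambda$ vanishes on the block, then $\langle\Delta,\psi\rangle=\langle\lambda-\lambda^\circ,X\psi\rangle=\eta n^3/I$. The block then contributes to $\|\Delta\|^2$ at least
$$\frac{\eta^2n^5}{6I^2}\ge c\,\sigma^2\frac{M\ell'^2}{k^5}=c\,\sigma^2\min\Big\{\frac{M\ell^2}{k^5},\frac M{k^3}\Big\}\ge c\,\sigma^2\theta^{-3}.$$
By Eq. (11), there are at most $c\,\theta^3\Phi$ such blocks, with $c$ independent of $\theta$. For small $\theta$ this is at most $k/2$. Every other block contains a binding limit, so $S\ge k/2\ge c_0\Phi$. □

## 5 CONCLUSIONS

Under the scaling of Corollary 1, random loads leave $\mathcal O(I^{1/3})$ binding voltage limits on any radial feeder, and $\mathcal O(I^{1/5})$ on a feeder with few laterals. In the linear model these orders are sharp in the worst case, and they bound the number of buses that keep transmitting in DIST-ETVC.

The results have three limits. The constants are not optimized, so the bounds are scaling laws and not estimates for small feeders. They do not count messages sent during the transient. Finally, the AC bound concerns KKT points of Problem (2). DIST-ETVC uses $X$ in place of the true sensitivities, so its rest points on an AC grid need not be KKT points, and they are not covered.

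## REFERENCES

[1] S. Magnússon, C. Fischione, and N. Li. 2019. Optimal voltage control using event triggered communication. *ACM e-Energy*.

[2] G. Cavraro, S. Bolognani, R. Carli, and S. Zampieri. 2016. The value of communication in the voltage regulation problem. *IEEE CDC*.

[3] A. Hauswirth, S. Bolognani, G. Hug, and F. Dörfler. 2018. Generic existence of unique Lagrange multipliers in AC optimal power flow. arXiv:1806.06615.

[4] F. Zhou, J. Anderson, and S. H. Low. 2019. The optimal power flow operator: Theory and computation. arXiv:1907.02219.

[5] P. Zhang, L. Roald, and M. K. Singh. 2026. Optimal measurement selection for certifiable voltage monitoring in power distribution systems. arXiv:2609.28785.

[6] Y.-X. Wang, J. Sharpnack, A. Smola, and R. J. Tibshirani. 2016. Trend filtering on graphs. *JMLR* 17.

[7] R. J. Tibshirani and J. Taylor. 2012. Degrees of freedom in lasso problems. *Ann. Statist.* 40.

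[8] E. Mammen and S. van de Geer. 1997. Locally adaptive regression splines. *Ann. Statist.* 25.

[9] O. H. Madrid Padilla, J. Sharpnack, J. G. Scott, and R. J. Tibshirani. 2016. The DFS fused lasso: Linear-time denoising over general graphs. arXiv:1608.03384.

[10] H. Jiang. 2026. Polylogarithmic sparsity of randomly reweighted NPMLEs for Gaussian mixtures. arXiv:2610.01088.

[11] J. Mourtada. 2025. Universal coding, intrinsic volumes, and metric complexity. *J. Eur. Math. Soc.* Numbering as in arXiv:2303.07279v1.

[12] M. Š. Birman and M. Z. Solomjak. 1967. Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sb.* 73.

[13] S. Bolognani and S. Zampieri. 2016. On the existence and linear approximation of the power flow solution in power distribution networks. *IEEE Trans. Power Syst.* 31.

[14] D. A. Spielman and S.-H. Teng. 2004. Smoothed analysis of algorithms. *J. ACM* 51.

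[15] R. A. Vitale. 1996. The Wills functional and Gaussian processes. *Ann. Probab.* 24.

[16] R. Vershynin. 2018. *High-Dimensional Probability*. Cambridge University Press.

## A PROOF OF LEMMA 5

**Two norms.** For a complex function $m$ on the buses $0,\dots,N$, put
$$[m]^2=\frac H2\sum_{e=(i,j)}\frac{|m_j-m_i|^2}{|z_e|},\qquad \|m\|_\sharp=\|m\|_\infty+[m].$$
The product rule gives $[mp]\le\|m\|_\infty[p]+[m]\|p\|_\infty$, so $\|\cdot\|_\sharp$ is submultiplicative. If $p_0=0$, the Cauchy–Schwarz inequality along a path gives $\|p\|_\infty\le[p]$, and hence $[mp]\le\|m\|_\sharp[p]$.

Summation by parts shows that $\|\cdot\|_\flat/H$ is the dual norm of $[\cdot]$ on $\{p:p_0=0\}$. Also $[Z\nu]=\|\nu\|_\flat/2$, where $(Z\nu)_0=0$. Therefore
$$\|m\nu\|_\flat\le\|m\|_\sharp\|\nu\|_\flat,\qquad \|Z\nu\|_\sharp\le\|\nu\|_\flat . \tag{12}$$

**The power flow.** On the ball $\|V-\mathbf 1\|_\sharp\le1/3$, the Neumann series gives $\|1/V\|_\sharp\le3/2$. If $\|s\|_\flat<2/9$, then Eq. (12) shows that the right side of Eq. (1) maps this ball into its interior with Lipschitz constant at most $1/2$. It has a unique fixed point there, which is smooth in $u$ by the implicit function theorem.

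**Curvature.** Let primes denote derivatives in a direction $\omega\in\mathbb R^I$, extended by zero, so that $s'=\mathbf i\omega$. Then
$$V'=Z\Big(\frac{\mathbf i\omega}V-\frac{sV'}{V^2}\Big)^*,\qquad V''=Z\Big(-\frac{2\mathbf i\omega V'}{V^2}+\frac{2s(V')^2}{V^3}-\frac{sV''}{V^2}\Big)^*. \tag{13}$$
By Eq. (12), $\|V'\|_\sharp\le\frac32\|\omega\|_\flat+\frac12\|V'\|_\sharp$, so $\|V'\|_\sharp\le3\|\omega\|_\flat$. In the same way, $\|V''\|_\sharp\le27\|\omega\|_\flat^2+\frac12\|V''\|_\sharp$, so $\|V''\|_\sharp\le54\|\omega\|_\flat^2$. Consequently
$$|v_i''|\le2|V_i||V_i''|+2|V_i'|^2\le162\|\omega\|_\flat^2 .$$
Define $\Gamma$ by $\omega^T\Gamma\omega=162\Lambda\|\omega\|_\flat^2$. It satisfies Eq. (7). Coordinate vectors have $\flat$-norm at most $H$, so $\operatorname{tr}\Gamma\le162\,IH^2\Lambda$.

**Prices.** Extend $\lambda$ by zero, and let $\mu\in\mathbb C^N$ solve
$$\mu+\frac s{V^2}(Z\mu)^*=2\lambda V^*.$$
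By Eq. (12), the second term is a real-linear map of $\mu$ with $\flat$-operator norm at most $1/2$. So $\mu$ exists, and
$$\|Z\mu\|_\infty\le\|\mu\|_\flat\le\tfrac{16}3H\Lambda,\qquad \|\mu\|_1\le\tfrac83\Lambda+\tfrac94\|s\|_1\|Z\mu\|_\infty\le15\Lambda .$$
Using the symmetry of $Z$ and Eq. (13),
$$\langle y,\omega\rangle=\operatorname{Re}\,(2\lambda V^*)^TV'=\operatorname{Re}\,\mu^T\big(V'+Z(sV'/V^2)^*\big)=\operatorname{Re}\,(Z\mu)^T(\mathbf i\omega/V)^*.$$
Thus $y_j=\operatorname{Im}\big((Z\mu)_j/V_j^*\big)$.

Put $\nu=H\Lambda(s/V)^*$. Then $\|\nu\|_1\le\frac32\Lambda$ and $Z\nu=H\Lambda(V-\mathbf 1)$. For any two choices of $(u,\lambda)$, the differences between the corresponding quantities satisfy
$$|\Delta y_j|\le\tfrac32|\Delta(Z\mu)_j|+12|\Delta(Z\nu)_j|,\qquad j\in\mathcal I .$$
So $y$ is a $c$-Lipschitz function of eight real vectors. They are obtained by applying $2\operatorname{Re}Z$ and $2\operatorname{Im}Z$ to the real and imaginary parts of $\mu$ and $\nu$, and restricting to $\mathcal I$. Each lies in $\mathcal K_{15\Lambda}$ for the weights $2r_e$ or $2x_e$. □
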